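# Universal Kernels by a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Micchelli, Xu and Zhang proved that the sections of a continuous kernel and its features have the same closed linear span in the uniform norm on every compact set. We prove this theorem by expanding one square. The same inequality gives both inclusions, and it needs no measures, duality, orthogonal projections or reproducing kernel Hilbert spaces. It also gives a sharp bound on the number of sections needed to replace a combination of features.

**Keywords:** universal kernels, feature maps, uniform approximation

## 1. Introduction

Let $\mathcal X$ be a Hausdorff space and $\mathcal W$ a complex Hilbert space, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$ linear in the first argument. A continuous *feature map* $\Phi:\mathcal X\to\mathcal W$ determines the *kernel*

$$K(x,y):=(\Phi(x),\Phi(y)),\qquad x,y\in\mathcal X. \tag{1}$$

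Two families of functions come with this formula. One consists of the *sections* $K_z:=K(\cdot,z)$. The other consists of the *features* $F_y:=(\Phi(\cdot),y)$, where $y$ runs through an orthonormal basis $\mathcal Y$ of $\mathcal W$, countable or not. For a nonempty compact set $\mathcal Z\subseteq\mathcal X$, write $C(\mathcal Z)$ for the continuous complex functions on $\mathcal Z$ with the maximum norm $\|\cdot\|_{\mathcal Z}$, and form its closed subspaces

$$K(\mathcal Z):=\overline{\operatorname{span}}\{K_z:z\in\mathcal Z\},\qquad \Phi(\mathcal Y):=\overline{\operatorname{span}}\{F_y:y\in\mathcal Y\}.$$

The kernel is *universal* if $K(\mathcal Z)=C(\mathcal Z)$ for every such $\mathcal Z$. The study of this property began with Steinwart (2001). The main theorem of Micchelli, Xu and Zhang (2006, Theorem 4) is the identity $K(\mathcal Z)=\Phi(\mathcal Y)$, which allows universality to be tested on the features.

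The original proof compares annihilators. It uses the Hahn–Banach theorem, the description of the dual of $C(\mathcal Z)$ by measures, and a $\mathcal W$-valued integral. Measures also underlie the treatments of Caponnetto et al. (2008), Sriperumbudur et al. (2011) and Wang and Zhang (2013). The simplest earlier route known to us avoids measures. It identifies the reproducing kernel Hilbert space with a closed subspace of $\mathcal W$ and projects onto that subspace; see Steinwart and Christmann (2008, Theorem 4.21) and Carmeli et al. (2010, Proposition 1). There the work is done by the projection theorem.

We show that the projection can be dispensed with as well. The computation that replaces it is old. Estimating a near minimizer by its excess squared distance goes back to Beppo Levi's inequality (see Riesz and Sz.-Nagy, 1955). The same computation drives matching pursuit (Mallat and Zhang, 1993), greedy kernel approximation (Schaback and Wendland, 2000) and the Hilbert space regularity lemma (Lovász and Szegedy, 2007; Tao, 2007, Lemma 2.4). Our contribution is the observation that one application of it, with no iteration, proves the whole theorem.

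Section 2 contains the complete proof and compares it with the projection argument. The later sections contain only consequences: series kernels and a count of sections in Section 3, and translation invariant kernels in Section 4.

## 2. Kernel Sections and Feature Maps

For every $u\in\mathcal W$, define $F_u\in C(\mathcal Z)$ by $F_u(x):=(\Phi(x),u)$. The map $u\mapsto F_u$ is conjugate linear. It sends $\Phi(z)$ to the section $K_z$ and the elements of $\mathcal Y$ to the features.

**Theorem 1 (Micchelli, Xu and Zhang)** *For every kernel (1), compact set $\mathcal Z\subseteq\mathcal X$ and orthonormal basis $\mathcal Y$ of $\mathcal W$,*

$$K(\mathcal Z)=\overline{\{F_u:u\in\mathcal W\}}=\Phi(\mathcal Y).$$

*In particular, $K$ is universal if and only if its features span a dense subspace of $C(\mathcal Z)$ for every compact $\mathcal Z$.*

**Proof** Rescaling $\Phi$ changes none of the three spaces, so assume that $\|\Phi(x)\|\le1$ on $\mathcal Z$. Let $\mathcal S$ be either $\operatorname{span}\{\Phi(z):z\in\mathcal Z\}$ or $\operatorname{span}\mathcal Y$. We must show that each $F_u$ is a uniform limit of functions $F_v$ with $v\in\mathcal S$.

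Put $\delta:=\inf_{v\in\mathcal S}\|u-v\|$. Given $v\in\mathcal S$ and $x\in\mathcal Z$, let $c:=(u-v,\Phi(x))$. For either choice of $\mathcal S$, the vector $v+c\Phi(x)$ lies in the closure of $\mathcal S$. Hence

$$\delta^2\le\|u-v-c\Phi(x)\|^2=\|u-v\|^2-2|c|^2+|c|^2\|\Phi(x)\|^2\le\|u-v\|^2-|c|^2. \tag{2}$$

Since $|c|=|F_u(x)-F_v(x)|$ and $x$ is arbitrary,

$$\|F_u-F_v\|_{\mathcal Z}^2\le\|u-v\|^2-\delta^2.$$

By the definition of $\delta$, the right side has infimum zero over $v\in\mathcal S$. ■

The proof uses less than the theorem assumes.

**Remark 2** Orthonormality plays no role: $\mathcal Y$ may be any subset of $\mathcal W$ whose closed span contains $\Phi(x)$ for all $x\in\mathcal Z$. Completeness of $\mathcal W$ is not used. Compactness and continuity serve only to make $\Phi$ bounded and each $F_u$ continuous. Thus the proof applies unchanged to a bounded map from any set into any real or complex inner product space, with closures taken among the bounded functions.

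For comparison, here is the projection argument with all its steps displayed. Take a sequence $v_n\in\operatorname{span}\{\Phi(z):z\in\mathcal Z\}$ that minimizes the distance to $u$.

1. The parallelogram law shows that the sequence is Cauchy.
2. Completeness provides a limit $p$.
3. Expanding $\|u-p-c\Phi(x)\|^2$ shows that $u-p$ is orthogonal to each $\Phi(x)$, so $F_u=F_p$.
4. The map $u\mapsto F_u$ is bounded, so $F_{v_n}\to F_p$ uniformly and $F_u\in K(\mathcal Z)$.
5. A second use of boundedness, with the density of $\operatorname{span}\mathcal Y$, gives $F_u\in\Phi(\mathcal Y)$.

That argument is also brief on the page when steps 1–3 are cited as the projection theorem. Our proof keeps only the expansion in step 3 and performs it at $v$ instead of $p$. This bounds the uniform error directly, so the convergence of the vectors $v_n$ is never needed and the other four steps disappear. The proof remains valid in incomplete spaces in which $p$ does not exist.

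The annihilator formula from which the original proof starts (Micchelli et al., 2006, Equation (12)) now follows from the theorem. A regular complex measure $\nu$ on $\mathcal Z$ annihilates $K(\mathcal Z)$ exactly when $\int_{\mathcal Z}(\Phi(x),u)\,d\nu(x)=0$ for all $u\in\mathcal W$, and this is the meaning of $\int_{\mathcal Z}\Phi\,d\nu=0$.

## 3. Examples and the Number of Sections

Let $\{\phi_j:j\in I\}$ be a countable family of continuous functions on $\mathcal X$, and suppose that

$$K(x,y)=\sum_{j\in I}\phi_j(x)\overline{\phi_j(y)} \tag{3}$$

converges uniformly on $\mathcal Z\times\mathcal Z$. The next statement contains Theorem 7 of Micchelli et al. (2006).

**Corollary 3** *For the kernel (3), $K(\mathcal Z)=\overline{\operatorname{span}}\{\phi_j:j\in I\}$.*

**Proof** Define $\Phi:\mathcal Z\to\ell^2(I)$ by $\Phi(x):=(\phi_j(x):j\in I)$. It is continuous, because $K$ is continuous on $\mathcal Z\times\mathcal Z$ and

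$$\|\Phi(x)-\Phi(y)\|^2=K(x,x)+K(y,y)-2\operatorname{Re}K(x,y).$$

Apply Theorem 1 with the standard basis of $\ell^2(I)$. ■

For example, let $G$ be entire with all Taylor coefficients positive. The multinomial theorem writes $K(x,y):=G((x,y))$ in the form (3), with one positive multiple of each monomial $x^\alpha$ as the features. So $K(\mathcal Z)$ is the uniform closure of the polynomials, and $K$ is universal on $\mathbb R^d$ by the Weierstrass theorem.

Corollary 8 of Micchelli et al. (2006) also asserts universality on $\mathbb C^d$, but that part does not hold. On the circle $\{(e^{i\theta},0,\dots,0)\}$, integration against $e^{i\theta}d\theta$ annihilates every monomial and does not annihilate $\overline{x_1}$.

The same paper closes by asking how the number of features needed for a given accuracy is related to the number of sections. Iterating (2) gives a bound in terms of the coefficients. This is the standard greedy argument, as in Tao (2007, Corollary 2.5); finer rates for greedy kernel interpolation are given by Wenzel et al. (2021). As before, we normalize the kernel.

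**Proposition 4** *Suppose that $K(x,x)\le1$ on $\mathcal Z$. Let $h=\sum_y a_yF_y$ be a finite combination of features from an orthonormal basis, and let $\varepsilon>0$. Then some combination $g$ of at most $\varepsilon^{-2}\sum_y|a_y|^2$ sections $K_z$, $z\in\mathcal Z$, satisfies $\|h-g\|_{\mathcal Z}\le\varepsilon$.*

**Proof** We have $h=F_u$ for $u:=\sum_y\overline{a_y}\,y$, and $\|u\|^2=\sum_y|a_y|^2$. Start with $v=0$. As long as there is an $x\in\mathcal Z$ for which $c:=(u-v,\Phi(x))$ has modulus greater than $\varepsilon$, replace $v$ by $v+c\Phi(x)$. By (2), each replacement lowers $\|u-v\|^2$ by more than $\varepsilon^2$. The process therefore stops after at most $\varepsilon^{-2}\|u\|^2$ replacements, and we take $g:=F_v$. ■

The bound is sharp. Let $\mathcal Z=\{1,\dots,N\}$, let $\Phi(j)$ be the $j$-th coordinate vector of $\mathbb C^N$, and choose a basis $\mathcal Y$ containing $y=N^{-1/2}(1,\dots,1)$. The feature $F_y$ is the constant $N^{-1/2}$, whereas a combination of fewer than $N$ sections vanishes somewhere. When $N<\varepsilon^{-2}<N+1$, exactly $N=\lfloor\varepsilon^{-2}\rfloor$ sections are therefore needed.

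## 4. Translation Invariant and Radial Kernels on $\mathbb R^d$

Remark 2 also removes duality from the characterization of translation invariant kernels (Micchelli et al., 2006, Lemma 11 and Theorem 12). Let $\mu$ be a finite positive Borel measure on $\mathbb R^d$, put $e_t(x):=e^{i(x,t)}$, and consider

$$K(x,y):=\int_{\mathbb R^d}e^{i(x-y,t)}\,d\mu(t). \tag{4}$$

**Theorem 5** *For the kernel (4) and every compact $\mathcal Z\subseteq\mathbb R^d$,*

$$K(\mathcal Z)=\overline{\operatorname{span}}\{e_t:t\in\operatorname{supp}\mu\}.$$

**Proof** Take $\mathcal W:=L^2(\mu)$ and $\Phi(x)(t):=e^{i(x,t)}$, which is continuous in $x$ by dominated convergence. The indicators of the bounded Borel sets $B\subseteq\operatorname{supp}\mu$ span a dense subspace of $\mathcal W$. By Remark 2, $K(\mathcal Z)$ is the closed span of the functions $f_B(x):=\int_Be^{i(x,s)}d\mu(s)$. With $R:=\max_{x\in\mathcal Z}\|x\|$, we have for each $t\in B$ that

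$$\|f_B-\mu(B)e_t\|_{\mathcal Z}\le R\,\operatorname{diam}(B)\,\mu(B). \tag{5}$$

Split $B$ into finitely many Borel pieces of arbitrarily small diameter and sum (5) over the pieces. This places $f_B$ in the closed span of the exponentials.

Conversely, given $t\in\operatorname{supp}\mu$, let $B$ be the intersection of $\operatorname{supp}\mu$ with a ball centered at $t$. Then $\mu(B)>0$. Dividing (5) by $\mu(B)$ and shrinking the ball shows that $e_t\in K(\mathcal Z)$. ■

We finish with the theorem on radial kernels (Micchelli et al., 2006, Theorem 17). Its original proof distinguishes two cases. The Fourier transform of the Gaussian, used there for the first case, handles both; compare Sriperumbudur et al. (2011).

**Corollary 6** *If $\rho$ is a finite positive Borel measure on $[0,\infty)$ with $\rho((0,\infty))>0$, then $K(x,y):=\int e^{-\sigma\|x-y\|^2}d\rho(\sigma)$ is universal on $\mathbb R^d$.*

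**Proof** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, so that $e^{-\sigma\|x\|^2}=\int e^{i(x,\sqrt{2\sigma}\,\xi)}d\gamma(\xi)$ for all $\sigma\ge0$. Then $K$ has the form (4), where $\mu$ is the image of $\rho\otimes\gamma$ under $(\sigma,\xi)\mapsto\sqrt{2\sigma}\,\xi$.

If $O\subseteq\mathbb R^d$ is open and nonempty, then $\gamma(O/\sqrt{2\sigma})>0$ for every $\sigma>0$, and so $\mu(O)>0$. Thus $\operatorname{supp}\mu=\mathbb R^d$. The span of all the $e_t$ is an algebra that contains the constants, separates points and is closed under conjugation. It is dense in $C(\mathcal Z)$ by the Stone–Weierstrass theorem, and Theorem 5 gives $K(\mathcal Z)=C(\mathcal Z)$. ■

## 5. Conclusion

Sections and features have the same uniform closed span because an error of size $|c|$ at any one point allows the squared distance in the feature space to be lowered by $|c|^2$. A nearly best approximation in the feature space therefore has a small error at every point. Iterating this step bounds the number of sections by the squared size of the feature coefficients. That bound is sharp over the class of all kernels, but it does not determine the best number of sections for a particular kernel and target.
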